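# What Shared-Partner Random Graph Models Generate: An Exact Solution for Sparse Graphs with Super-Logarithmic Degrees

Claude

*Autonomous unpublished manuscript*

## Abstract

Mass-preserving exponential random graph models avoid degeneracy by keeping the sampled statistics near the observed ones. We determine what such models generate when the statistic is the whole distribution of edgewise shared partners. We consider graphs with $n$ vertices, $m$ edges and prescribed degrees that are much larger than $\log n$ and much smaller than $\sqrt m$. Shared partners are normalized by degree, and edges below a fixed threshold are weak ties, which carry a sparsity offset. For every continuous function of the shared-partner distribution, we compute the log-partition function up to $o(m)$. We show that a typical sample consists, up to $o(m)$ edges, of disjoint quasirandom communities and weak ties. Two universal constants appear. Every fixed linear model of this kind is degenerate: its share of edges above the threshold is either near $0$ or above $0.7968$. A mass-preserving model can approximate any target distribution, but its communities keep, asymptotically, at least a fraction $0.5828$ of their members' ties. For regular graphs we also obtain the corresponding enumeration formula, with no offset.

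## 1 Introduction

A recurring task in network analysis is to generate graphs that resemble a single observed one. Exponential random graph models (ERGMs) do this by maximizing entropy subject to matching chosen statistics. They are often degenerate: the statistics match on average, while individual samples are far from the observation. Yuan, Kirshner and Givan (2012) proposed to add a kernel centered at the observed statistics, which keeps probability mass there. They applied this to edge and triangle counts, and judged the fit by the distributions of degrees, edgewise shared partners and distances.

The non-parametric version of their idea places the degrees and the entire shared-partner distribution in the model itself. Matching these statistics leaves the rest of the graph open. A typical sample might be geometric, a collection of cliques, a core with a periphery, or something else. This is the question we study.

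We answer it for sparse graphs whose degrees grow faster than $\log n$, with shared partners normalized by degree. The underlying optimization is non-convex, and its dimension grows with $n$. We solve it exactly by an entropy inequality whose near-equality cases are block matrices. The degrees may be very unequal, and the model need not be monotone in the statistics.

The main contributions of this paper are an explicit free energy for these models, a description of their typical samples, and an account of which degeneracies mass preservation removes. Section 2 reviews earlier work. Section 3 defines the models and states the theorems. Section 4 applies them to degeneracy, and Section 5 discusses their limits. The proofs are in Appendix A.

## 2 Exponential Random Graph Models

An ERGM gives a graph $G$ probability proportional to $\exp\langle\lambda,t(G)\rangle$. Shared-partner statistics were introduced by Snijders et al. (2006) and Hunter and Handcock (2006) to reduce degeneracy. Non-linear terms serve the same purpose in Yuan et al. (2012) and in the tapered models of Fellows and Handcock (2017).

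For dense graphs, Chatterjee and Diaconis (2013) reduced the free energy to a variational problem over graphons. Cook and Dembo (2024) solved sparse ferromagnetic models in which subgraph counts exceed their Erdős–Rényi values by constant factors. Their samples contain a planted clique and hub. Chakraborty, van der Hofstad and den Hollander (2024) treated the number of vertices in triangles at bounded average degree.

The closest earlier work is by van der Hoorn, Lippner and Mossel (2019). They constrained the total number of triangles in a $d$-regular graph with $\log d=o(\log n)$. They found the entropy to leading order and showed that the triangles gather in near-cliques. In our problem the leading order depends only on the weak ties, and the structure is decided by the next term, of order $m$.

Two answers to our question are suggested by the network literature. Krioukov (2016) argued, for constraints on vertex triangle counts, that clustering produces geometry. Seshadhri, Kolda and Pinar (2012) proposed a model built from Erdős–Rényi blocks of vertices with similar degrees. For shared-partner constraints, we derive a structure of the second kind from maximum entropy.

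## 3 Non-parametric Shared-Partner Models

### 3.1 Motivation

Logarithms are natural. Let $h$ be the binary entropy, and put
$$g(p)=\frac{h(p)}p,\qquad \gamma(b)=-\frac{(1-b)\log(1-b)}b,\qquad L(p)=-\frac{\log(1-p)}p,$$
extended by continuity where possible.

Consider a random community of density $p$ whose members have degree $d$ and keep a fraction $b$ of their ties inside. An internal edge has about $sd$ shared partners, where $s=pb$, and it contributes entropy $g(p)$. The ties that leave the community contribute a further $2\gamma(b)$ per internal edge. For a given $s$, a larger $b$ increases the first term and decreases the second. We show that optimizing this trade-off is optimal among all graphs.

### 3.2 Formulation

Fix $s_0\in(0,1)$. For each $n$ let $(d_x)_{x\in[n]}$ be a degree sequence with sum $2m$, minimum $d_-$ and maximum $d_+$. We assume throughout that
$$d_-/\log n\to\infty,\qquad d_+^2/m\to0. \tag{1}$$
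For a graph $G$ with these degrees and adjacency matrix $A$, define
$$\sigma_{xy}=\sum_z\frac{A_{xz}A_{zy}}{\max(d_x,d_y,d_z)}\in[0,1].$$
In a $d$-regular graph this is the number of shared partners divided by $d$. An edge $e$ is *embedded* if $\sigma_e\ge s_0$, and *weak* otherwise.

Let $\mathcal M$ be the compact space of measures $\nu$ on $[s_0,1]$ with mass $|\nu|\le1$, with a metric $\operatorname{dist}$ for weak convergence. Our statistic is
$$\pi_G=\frac1m\sum_{e\text{ embedded}}\delta_{\sigma_e}\in\mathcal M .$$
For a continuous $F:\mathcal M\to\mathbb R$, the model on graphs with the given degrees is
$$P(G)=\frac{w(G)\,e^{mF(\pi_G)}}{Z_n},\qquad w(G)=\prod_{xy\text{ weak}}\frac{d_xd_y}{2m}. \tag{2}$$
The offset $w$ cancels the divergent entropy $\ell_{xy}=\log(2m/d_xd_y)$ of a weak tie. For regular graphs it amounts to a parameter $\log(n/d)$ on the number of embedded edges. A linear $F$ gives an ordinary ERGM, and adding a kernel gives a mass-preserving one.

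With $\alpha=1-|\nu|$, define
$$\Phi_\mu(s)=\max_{s\le b\le1}\Big[g(s/b)+2\gamma(b)-\frac{2\mu}b\Big],\qquad 
\Psi(\nu)=\alpha\log(e\alpha)+\inf_{\mu\ge0}\Big\{2\mu+\int\Phi_\mu\,d\nu\Big\}. \tag{3}$$
If $\alpha>0$, the infimum has a unique minimizer $\mu(\nu)$, which acts as the price of a vertex. If $\alpha=0$, put $\mu(\nu)=\infty$. For $p\in[0,1)$ let $B_\mu(p)$ be the unique solution $b\in(0,1)$ of
$$2L(b)-2-2\mu/b=L(p), \tag{4}$$
and put $B_\mu(1)=1$ and $B_\infty\equiv1$. Then $B_\mu\ge b_*$, where $b_*=0.5828\ldots$ solves $L(b_*)=3/2$.

Call $G$ **$(\varepsilon,\mu)$-planted** if there are disjoint vertex sets $C_i$ and densities $p_i\in(0,1]$ with the following properties.

- **(P1)** The sets are quasirandom: $\sum_i\max_{X,Y\subseteq C_i}\big|\sum_{x\in X,y\in Y}(A_{xy}-p_i)\big|\le\varepsilon m$.
- **(P2)** Members of $C_i$ have nearly equal degrees and keep a fraction $B_\mu(p_i)$ of their ties inside: $\sum_i\sum_{x\in C_i}\big|p_i|C_i|-B_\mu(p_i)d_x\big|\le\varepsilon m$.
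- **(P3)** With at most $\varepsilon m$ exceptions, every edge is of one of two kinds. Either it is embedded, lies inside some $C_i$ and has $|\sigma_e-p_iB_\mu(p_i)|\le\varepsilon$; or it is weak, lies inside no $C_i$ and has $\sigma_e\le\varepsilon$.

### 3.3 Theoretical Properties

**Theorem 3.1.** *Under (1), for every continuous $F$,*
$$\frac1m\log Z_n\to\max_{\nu\in\mathcal M}\,[F(\nu)+\Psi(\nu)].$$

The limit does not depend on the degree sequence.

**Theorem 3.2.** *Under (1), for every continuous $F$ and $\varepsilon>0$ there is $c>0$ such that the following holds for large $n$. With probability at least $1-e^{-cm}$ under (2), there is a maximizer $\nu$ of $F+\Psi$ such that $\operatorname{dist}(\pi_G,\nu)\le\varepsilon$ and $G$ is $(\varepsilon,\mu(\nu))$-planted.*

Thus the shared-partner distribution determines the densities of the communities and their sizes relative to their members' degrees. Edges with different values of $\sigma$ belong to different communities. Nested, overlapping and geometric arrangements have exponentially small probability unless they are close to this form.

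For regular graphs the offset can be replaced by a hard constraint.

**Theorem 3.3.** *Let $\log n\ll d\ll n$ and let $m=nd/2$ be an integer. Fix $\nu$ with compact support in $[s_0,1)$ and $0<|\nu|<1$. Let $\mathcal G_n(\nu)$ be the set of $d$-regular graphs on $[n]$ in which, for every $t\in[s_0,1]$, at least $m\,\nu([t,1])$ edges have at least $td$ shared partners. Then*
$$\log|\mathcal G_n(\nu)|=(1-|\nu|)\,m\log(n/d)+m\Psi(\nu)+o(m).$$
*For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, all but a fraction $e^{-cm}$ of these graphs have $\operatorname{dist}(\pi_G,\nu)\le\varepsilon$ and are $(\varepsilon,\mu(\nu))$-planted.*

The uniform law on $\mathcal G_n(\nu)$ is the maximum-entropy model that keeps all its mass on graphs at least as clustered as the target.

The proofs have three steps. Exposing a few random neighborhoods replaces the graph by a matrix of edge probabilities. A pointwise inequality then bounds the entropy of that matrix, with error terms that cancel along a random walk. Finally, near-equality forces the rows of the matrix to form clusters.

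## 4 Application to Modeling of Graphs

Let $b_\mu(s)$ be the maximizer in $\Phi_\mu(s)$. Appendix A.1 shows that, when $|\nu|<1$ and $\mu=\mu(\nu)$,
$$\int\frac{d\nu}{b_\mu}\le1,\quad\text{with equality if }\mu>0. \tag{5}$$

### 4.1 Degeneracy

Let $\rho_*=0.79681\ldots$ solve $L(\rho_*)=2$.

**Corollary 4.1.** *Let $F(\nu)=\int f\,d\nu$ with $f$ continuous. Every maximizer of $F+\Psi$ has $|\nu|=0$ or $|\nu|>\rho_*$. Hence, under (1), for every $\varepsilon>0$ the fraction of embedded edges lies outside $[\varepsilon,0.7968]$ with probability $1-e^{-\Omega(m)}$.*

*Proof.* Let $\nu$ be a maximizer with $\rho=|\nu|\in(0,1)$. Put $\mu=\mu(\nu)$ and $\psi(t)=F(t\nu)+\Psi(t\nu)$. The minimizer in (3) is unique, so the envelope theorem gives
$$0=\psi'(1)=F(\nu)-\rho\,(2+\log(1-\rho))+\int\Phi_\mu\,d\nu .$$
Substituting, $\psi(1)=1+\rho+\log(1-\rho)+2\mu$. Since $\psi(1)\ge\psi(0)=1$, we get $2\mu/\rho\ge L(\rho)-1>0$.

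By (5), some $s$ has $b=b_\mu(s)\le\rho$. This $b$ satisfies (4) with $p=s/b$, and the left side of (4) increases in $b$. Hence
$$1<L(p)\le2L(\rho)-2-2\mu/\rho\le L(\rho)-1 .$$
So $\rho>\rho_*$. The last claim follows from Theorem 3.2. ∎

No fixed weight function, monotone or not, reproduces a network in which half of the edges are embedded.

### 4.2 Mass-Preserving Models

**Corollary 4.2.** *Assume (1).*

*(a) Let $\nu^\star\in\mathcal M$, let $F_0$ be continuous, and put $F(\nu)=F_0(\nu)+\lambda_a\exp(-\operatorname{dist}(\nu,\nu^\star)^2)$. For every $\varepsilon>0$ and every sufficiently large fixed $\lambda_a$, we have $\operatorname{dist}(\pi_G,\nu^\star)\le\varepsilon$ with probability $1-e^{-\Omega(m)}$.*

*(b) In Theorem 3.3, or in Theorem 3.2 with a unique maximizer $\nu$, the communities hold a share*
$$\min\Big\{1,\int\frac{d\nu}{b_0}\Big\}$$
*of the total degree, up to an error that vanishes with $\varepsilon$. This share is less than $1$ whenever $|\nu|<b_*$.*

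*Proof.* (a) The function $F_0+\Psi$ is bounded, so the maximizers converge to $\nu^\star$ as $\lambda_a\to\infty$.

(b) By (P1) and (P2), $\sum_{x\in C_i}d_x$ is close to $2e(C_i)/B_\mu(p_i)$, with total error $O(\varepsilon m)$. Here $e(C_i)$ counts the edges inside $C_i$. Since $B_\mu(p)=b_\mu(pB_\mu(p))$, (P3) shows that the share is close to $\int d\nu/b_\mu$, where $b_\infty\equiv1$. Now apply (5), noting that $b_\mu\ge b_*$ and that $b_\mu$ increases in $\mu$. ∎

Mass preservation therefore closes the gap of Corollary 4.1, but a second kind of degeneracy remains. If fewer than 58% of the edges are embedded, the model cannot spread them over the whole network. Vertices holding a positive share of the total degree have almost no embedded ties.

## 5 Discussion and Conclusions

For degrees satisfying (1), the models (2) generate planted partition graphs whose parameters can be read from the shared-partner distribution. A match on degrees and shared partners is therefore weak evidence that such a model has captured a network whose clustering has some other origin.

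Our results have several limits. The threshold $s_0$ is fixed, and bounded degrees are not covered. For unequal degrees we use the normalization by the largest degree in each triangle, and we make no claim about raw counts. The errors are $o(m)$, so we say nothing about fluctuations or the running time of samplers. Degrees of order $\log n$, and joint constraints on degree and clustering, are natural next cases.

## A Proofs

Sums over $x,y$ run over ordered pairs. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. For a symmetric matrix $U$, let $\sigma(U)$ be defined like $\sigma$ with $U$ in place of $A$. If $U$ has entries in $[0,1]$ and row sums at most $d_x$, then so does $\sigma(U)$.

### A.1 The function Ψ

Put $\xi(b)=\gamma(b)-\mu/b$. We have $g'(p)=-L(p)/p$ and $-2b\,\xi'(b)=2L(b)-2-2\mu/b$. Since $\gamma(b)=1-\sum_{k\ge1}b^k/(k(k+1))$, we also have $\xi''\le-1/3$.

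The bracket defining $\Phi_\mu(s)$ has derivative $[L(s/b)-2L(b)+2+2\mu/b]/b$ in $b$. For $s<1$ the numerator decreases from $+\infty$ to $-\infty$ on $(s,1)$. So the maximizer is unique and equals $B_\mu(p)$, where
$$S(p):=pB_\mu(p)=s.$$
The map $S$ is an increasing homeomorphism of $[0,1]$. The function $\Phi_\mu(s)$ is jointly continuous and strictly decreasing in $s$, and
$$g(s)-2\mu\le\Phi_\mu(s)\le3+\log(1/s).$$

The expression in braces in (3) has derivative $2(1-\int d\nu/b_\mu)$ in $\mu$. For $s<1$, $b_\mu(s)$ increases strictly to $1$ as $\mu\to\infty$. When $\alpha>0$, this proves that $\mu(\nu)$ exists and is unique, and it proves (5). It follows that
$$\Psi(\nu)=\alpha\log(e\alpha)+\int\big[g(s/b_\mu(s))+2\gamma(b_\mu(s))\big]\,d\nu(s),\qquad\mu=\mu(\nu). \tag{6}$$
When $\alpha=0$, letting $\mu\to\infty$ gives $\Psi(\nu)=\int g\,d\nu$.

Finally, $\Psi$ is continuous on $\mathcal M$. It is upper semicontinuous as an infimum of continuous functions. The braces are at least $2\mu\alpha+\int g\,d\nu$. Near a point with $\alpha>0$, this confines $\mu$ to a bounded interval, which gives continuity. At a point with $\alpha=0$, it gives lower semicontinuity.

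### A.2 The entropy inequality

Fix $\mu<\infty$. Write $B=B_\mu$, $\Phi=\Phi_\mu$ and $\theta(p)=L(p)/B(p)$.

**Lemma A.1.** *Let $U$ be symmetric with entries in $[0,1]$ and row sums $b_xd_x\le d_x$. For any numbers $p_{xy}\in(0,1)$,*
$$\sum_{x,y}h(U_{xy})+2\sum_xd_xb_x\gamma(b_x)+\Delta\le\sum_{x,y}U_{xy}\Phi(S(p_{xy}))+4\mu m+\sum_{x,y}\theta(p_{xy})\big(S(p_{xy})-\sigma(U)_{xy}\big), \tag{7}$$
*where*
$$\Delta=\sum_{x,y}\Big[\tfrac12\big(\sqrt{U_{xy}}-\sqrt{p_{xy}}\big)^2+\tfrac13U_{xy}\big(b_x-B(p_{xy})\big)^2\Big].$$

*Proof.* By (4), $\theta(p)=-2\xi'(B(p))$, which is positive and increasing. So $\Theta(r)=\int_0^r\theta$ is increasing and convex. It is finite on $[0,1]$ because $\theta\le2L$. Put $\zeta=\theta-L=L(1-B)/B$, where $L=L(p)$.

*Step 1: $p\zeta'(p)\le L(p)/2$.* Let $k=pL'(p)=1/(1-p)-L\ge0$. Differentiating (4) gives
$$\frac{pB'}B\Big(\frac2{1-B}-2-L\Big)=k .$$
Since $B'>0$, this implies $pB'/B\ge k(1-B)/2$. Therefore
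$$p\zeta'=k\,\frac{1-B}B-\frac LB\cdot\frac{pB'}B\le k\,\frac{1-B}B\cdot\frac{2-L}2 .$$
This proves the claim if $L\ge2$.

Otherwise put $y=-\log(1-p)$. Then $L=y/(1-e^{-y})\ge1+y/2$, so $y<2$. Using $(j+1)!\ge2^j$,
$$\frac kL\le\frac1{(1-p)L}=\frac{e^y-1}y\le\frac1{1-y/2}\le\frac1{2-L}.$$
Since $B>1/2$, the claim follows.

*Step 2: a one-variable inequality.* For $u\in(0,1)$ let $J(p)=u\,g(p)+\Theta(p)+(u-p)\zeta(p)$. Then $J(u)=h(u)+\Theta(u)$ and
$$J'(p)=\frac{p-u}p\,\big(L(p)-p\zeta'(p)\big).$$
The last factor is at least $1/2$ by Step 1. Integrating from $u$ to $p$,
$$J(p)-h(u)-\Theta(u)\ge\tfrac12\big(p-u+u\log(u/p)\big)\ge\tfrac12(\sqrt u-\sqrt p)^2. \tag{8}$$
By continuity, the outer inequality also holds for $u\in\{0,1\}$.

*Step 3: a pointwise inequality.* Let $b\in(0,1]$, $s\in[0,b]$ and $r=s+(1-b)u$. Evaluate $\theta,\zeta,B,S$ at $p$. Convexity of $\Theta$ and concavity of $\xi$ give
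$$\Theta(r)\ge\Theta(p)+\theta\,(r-p),\qquad 2\xi(B)-\theta\,(b-B)\ge2\xi(b)+\tfrac13(b-B)^2 .$$
Also $\Phi(S)=g(p)+2\xi(B)$ and $\theta(1-B)=\zeta$. Hence
$$u\,\Phi(S)+\Theta(r)+\theta\,(S-s)\ge J(p)+u\,[2\xi(B)-\theta\,(b-B)].$$
Combining these with (8),
$$h(u)+2u\,\xi(b)+\tfrac12(\sqrt u-\sqrt p)^2+\tfrac13u(b-B)^2\le u\,\Phi(S)+\theta\,(S-s)+\Theta(r)-\Theta(u). \tag{9}$$

*Step 4: summation.* Apply (9) with $u=U_{xy}$, $b=b_x$, $s=\sigma(U)_{xy}\le b_x$ and $p=p_{xy}$. If $b_x=0$, then $u=s=0$ and any $b$ may be used.

Let $\Gamma$ be the matrix with entries $U_{xz}/\max(d_x,d_z)$, increased on the diagonal so that its rows sum to $1$. It is symmetric and stochastic, and the increase in row $x$ is at least $1-b_x$. Thus
$$r_{xy}=\sigma(U)_{xy}+(1-b_x)U_{xy}\le(\Gamma U)_{xy}. \tag{10}$$
Jensen's inequality in each column gives $\sum\Theta(r_{xy})\le\sum\Theta(U_{xy})$. Finally,
$$\sum_{x,y}U_{xy}\,\xi(b_x)\ge\sum_xd_xb_x\gamma(b_x)-2\mu m .$$
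Summing (9) gives (7). ∎

*Remark.* For $\mu=\infty$, take $B\equiv1$, $\Phi=g$, $\theta=L$, $\zeta=0$ and $r=s$. The same proof gives (7) with the $\gamma$ term, the term $4\mu m$ and the second part of $\Delta$ omitted. In this case $\Theta$ is the dilogarithm.

### A.3 The upper bound and its equality case

Let $G$ be any random graph with the given degrees. Suppose that a fixed number $m-m_0$ of its embedded edges are *marked*, by a rule depending only on $G$. Suppose also that
$$\frac1m\,\mathbb E\sum_{e\text{ marked}}\delta_{\sigma_e}\to\nu .$$
Then $\alpha_n=m_0/m\to\alpha=1-|\nu|$. With $H$ the Shannon entropy, put
$$\tilde H=H(G)-\mathbb E\sum_{e\text{ unmarked}}\ell_e .$$

**Proposition A.2.** *Assume $\tilde H\ge-O(m)$. Then:*

*(a) $\mathbb E\sum_{e\text{ unmarked}}\sigma_e=o(m)$.*

*(b) $\tilde H\le m\Psi(\nu)+o(m)$.*

*(c) If $\tilde H=m\Psi(\nu)+o(m)$, then for every $\varepsilon>0$ the graph is $(\varepsilon,\mu(\nu))$-planted with probability tending to $1$.*

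*Proof.* Give the vertices independent exponential clocks $T_x$ of rate $1/d_x$, independent of $G$. At time $T_x$, expose the neighborhood $N(x)$. Let $\mathcal F_t$ be the information at time $t$, and $R_t$ the set of exposed vertices. For any set function $f$,
$$\frac d{dt}\,\mathbb Ef(R_t)=\sum_x\frac1{d_x}\,\mathbb E\big[f(R_t\cup\{x\})-f(R_t)\big]. \tag{11}$$
Exposure in random order follows Radhakrishnan (1997) and van der Hoorn et al. (2019). Step 1 adapts the conditioning argument of Montanari (2008) and Raghavendra and Tan (2012).

*Step 1: shared partners become predictable.* Let $W=\mathbb E[A\mid\mathcal F_t]$ and $W^x=\mathbb E[A\mid\mathcal F_t,N(x)]$. By (11), $\mathbb E\|W\|^2$ has derivative $\sum_xd_x^{-1}\mathbb E\|W^x-W\|^2$. Since $0\le\|W\|^2\le2m$, there is a time $K\in[\sqrt{d_-},2\sqrt{d_-}]$ at which this derivative is at most $2m/\sqrt{d_-}$. From now on $\mathcal F=\mathcal F_K$, and $W$ and $W^x$ are taken at time $K$.

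We have
$$\mathbb E[\sigma_{xy}\mid\mathcal F]-\sigma(W)_{xy}=\mathbb E\Big[\sum_z\frac{A_{xz}\,(W^x-W)_{zy}}{\max(d_x,d_y,d_z)}\,\Big|\,\mathcal F\Big].$$
By Cauchy–Schwarz, the square of this is at most $d_x^{-1}\mathbb E[\sum_z(W^x-W)_{zy}^2\mid\mathcal F]$. Its expected sum over $x,y$ is therefore $o(m)$.

Next, estimate $\sigma_{xy}$ by keeping only the exposed $z$ in its definition and dividing each term by $1-e^{-K/d_z}$. This estimate is $\mathcal F$-measurable. Given $G$, it is unbiased with variance at most $\sigma_{xy}/K$. The conditional expectation has no larger mean square error, so $\mathbb E\|\sigma-\mathbb E[\sigma\mid\mathcal F]\|^2\le2m/K$. Hence
$$\mathbb E\|\sigma-\sigma(W)\|^2=o(m). \tag{12}$$

*Step 2: the cost of exposure.* Let $T_{xy}$ be the first clock among the common neighbors of $x$ and $y$. Define the $\mathcal F_t$-measurable weights
$$q_t(x,y)=\frac{d_xd_y}{2m}+(1+T_{xy})^{-2}\,\mathbf 1\{T_{xy}\le t\}.$$
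Since $\mathbb E(1+T_z)^{-2}\le1/d_z$, we have $\mathbb E\sum_yq_t(x,y)\le2d_x$.

For every edge, $\log(1/q_t(e))\le\ell_e\le2\log n$. For a marked edge, $T_e$ is exponential with rate at least $s_0$ given $G$, and
$$\log(1/q_t(e))\le2\log(1+T_e)+2\log n\cdot\mathbf 1\{T_e>t\}. \tag{13}$$

For $u\in[0,1]$ and $q>0$,
$$h(u)\le u\log(1/q)+q-D(u,q),\qquad D(u,q)=u\log(u/q)-u+q\ge0. \tag{14}$$
Subadditivity of entropy and (14) give
$$H(N(x)\mid\mathcal F_t)\le\mathbb E\sum_{y}\mathbf 1\{T_x>t,\ T_y>t\}\,\big[A_{xy}\log(1/q_t(x,y))+q_t(x,y)\big].$$
For $e=xy$ put $\tau_e=\min(T_x,T_y)$, which is independent of $T_e$ given $G$. Integrating (11) for the conditional entropy gives
$$H(G)-H(G\mid\mathcal F)\le\mathbb E\sum_e\mathbf 1\{\tau_e\le K\}\log\frac1{q_{\tau_e}(e)}+2nK .$$
Here $nK=o(m)$. By (13), a marked edge contributes $O(K/d_-)+O(\log n/d_-)=o(1)$.

Let $U$ and $V$ be the conditional expectations, given $\mathcal F$, of the marked and unmarked parts of $A$. Then $W=U+V$. Write $b_xd_x$ for the row sums of $U$. Call a pair *closed* if one of its vertices is exposed by time $K$, and *open* otherwise. We have shown that
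$$H(G)-H(G\mid\mathcal F)\le\mathbb E\sum_{x<y\text{ closed}}V_{xy}\ell_{xy}+o(m). \tag{15}$$

*Step 3: the unmarked edges.* Put
$$\Lambda=\mathbb E\sum_{x<y}h(W_{xy})-H(G\mid\mathcal F)\ge0 .$$
On closed pairs $h(W)=0$, and on open pairs $h(W)\le h(U)+h(V)$. If $m_0=0$, all terms involving $V$ vanish. Otherwise apply (14) to $V$ on open pairs, with
$$Q_{xy}=\frac{(1-b_x)(1-b_y)\,d_xd_y}{2m_0}.$$
Then $\sum_{x<y}Q_{xy}\le m_0$, and
$$\sum_{x<y}V_{xy}\log\frac1{Q_{xy}}=\sum_{x<y}V_{xy}\ell_{xy}+m_0\log\alpha_n+\sum_xd_xb_x\gamma(b_x).$$
On closed pairs use $\ell_{xy}\le\log(1/Q_{xy})+\log(1/\alpha_n)$. These pairs carry expected $V$-mass at most $2Km_0/d_-$, so the second term costs $o(m)$. With (15) we obtain
$$\tilde H+\Lambda+\mathbb E\!\!\sum_{x<y\text{ open}}\!\!D(V_{xy},Q_{xy})\le m\alpha\log(e\alpha)+\mathbb E\Big[\tfrac12\sum_{x,y}h(U_{xy})+\sum_xd_xb_x\gamma(b_x)\Big]+o(m). \tag{16}$$

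By (13), (14) with $q_K$, and $e^{-s_0K}\log n\to0$, the right side of (16) is $O(m)$. So the expected sum of the $D$ terms is $O(m)$.

If $\alpha>0$, then $\max Q\to0$ by (1). For each fixed $\delta>0$, the entries of $V$ above $\delta$ then have expected total mass $o(m)$. This gives $\mathbb E\|V\|^2=o(m)$. If $\alpha=0$, the same conclusion follows from $\|V\|^2\le2m_0$.

The matrix $\Gamma'$ with entries $W_{xz}/\max(d_x,d_z)$ has operator norm at most $1$. Entrywise, $0\le\sigma(W)-\sigma(U)\le\Gamma'V+V\Gamma'$. So (12) yields
$$\mathbb E\|\sigma-\sigma(U)\|^2=o(m). \tag{17}$$
The expectation in (a) is therefore at most $\mathbb E\langle V,\sigma(U)\rangle+o(m)=o(m)$. This proves (a).

*Step 4: the marked edges.* Let $\mu=\mu(\nu)$. By (17), the expected number of marked edges with $\sigma(U)_e<s_0/2$ is $\beta_nm$, where $\beta_n\to0$. Choose $\eta_n\to0$ with $\beta_n\log(1/\eta_n)\to0$. Then choose $\delta_n\to0$ with $\eta_n\,\theta(S^{-1}(1-\delta_n))\to0$. Define $\mathcal F$-measurable numbers $p_{xy}\in(0,1)$ by
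$$S(p_{xy})=\min\{1-\delta_n,\ \sigma(U)_{xy}+\eta_nq_K(x,y)\}.$$
The last sum in (7) then has expectation at most $o(m)$.

Because $p$ is $\mathcal F$-measurable,
$$\mathbb E\sum_{x,y}U_{xy}\Phi(S(p_{xy}))=2\,\mathbb E\sum_{e\text{ marked}}\Phi(S(p_e)).$$
On the $\beta_nm$ exceptional edges, $\Phi(S(p_e))\le O(1)+\log(1/\eta_n)+\log(1/q_K(e))$. By (13) and Cauchy–Schwarz, they contribute at most $o(m)$. On the other marked edges, use (17) and the uniform continuity of $\Phi$ on $[s_0/2,1]$. The right side is therefore at most $2m\int\Phi\,d\nu+o(m)$.

Combining (7) and (16),
$$\tilde H+\Lambda+\tfrac12\mathbb E\Delta\le m\Psi(\nu)+o(m). \tag{18}$$
If $\alpha=0$, we use the Remark instead. The omitted $\gamma$ term and the omitted part of $\Delta$ are $o(m)$, because $\sum_xd_x(1-b_x)=2m_0=o(m)$. So (18) holds in this case too. This proves (b).

*Step 5: the rows of $U$ form clusters.* Assume the hypothesis of (c). Then $\Lambda=o(m)$ and $\mathbb E\Delta=o(m)$. All estimates below hold with probability tending to $1$.

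We have $\sum p_{xy}\le2\sum S(p_{xy})$, which has expectation $O(m)$. Cauchy–Schwarz and the definition of $p$ then give
$$\|U-p\|_1=o(m),\qquad\sum_{x,y}U_{xy}\,|b_x-B(p_{xy})|=o(m),\qquad\|S(p)-\sigma(U)\|_1=o(m). \tag{19}$$
Hence $\sum_{x,y}|\sigma(U)_{xy}-b_xU_{xy}|=o(m)$. By (10), with $U_x$ denoting row $x$,
$$\sum_{x,z}\frac{U_{xz}\,\|U_x-U_z\|^2}{\max(d_x,d_z)}=2\langle U,U-\Gamma U\rangle=o(m). \tag{20}$$

On all but $o(m)$ marked edges, $U_e=p_e+o(1)$ and $p_e\ge S(p_e)=\sigma_e+o(1)$. So the entries of $U$ below $s_0/2$ have total mass $o(m)$. Rows with $b_x<1/2$ also have total mass $o(m)$, because $B\ge b_*$.

At most $4\max(d_x,d_z)/s_0$ coordinates are at least $s_0/2$ in $U_x$ or in $U_z$. Applying Cauchy–Schwarz on these coordinates turns (20) into
$$\sum_{x,z}\frac{U_{xz}\,\|U_x-U_z\|_1}{\max(d_x,d_z)}=o(m). \tag{21}$$

Let $u_x=b_xd_x$, and let $\kappa\to0$ slowly. Call $z$ *close* to $x$ if $\|U_x-U_z\|_1\le\kappa u_x$. Call $x$ *good* if $b_x\ge1/2$ and all but $\kappa u_x$ of the mass of $U_x$ lies on vertices close to $x$. By (21) and $|u_x-u_z|\le\|U_x-U_z\|_1$, the rows that are not good have total mass $o(m)$.

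For good $x$ and $x'$, put $u=\max(u_x,u_{x'})$, and write $x\sim x'$ if $\|U_x-U_{x'}\|_1\le u/4$. In that case $\sum_z\min(U_{xz},U_{x'z})\ge3u/4>2\kappa u$. So some $z$ is close to both vertices, and
$$\|U_x-U_{x'}\|_1\le2\kappa u .$$
For small $\kappa$ this makes $\sim$ an equivalence relation. Let $C_i$ be its classes. All but $o(m)$ of the mass of $U$ lies in $\bigcup_iC_i\times C_i$.

Let $p_i$ be the mean of $U$ on $C_i\times C_i$. By symmetry of $U$,
$$|U_{xy}-U_{x'y'}|\le|U_{xy}-U_{x'y}|+|U_{yx'}-U_{y'x'}| .$$
Averaging over $x',y'\in C_i$ gives $\sum_{x,y\in C_i}|U_{xy}-p_i|=O(\kappa\sum_{x\in C_i}u_x)$.

Discard the classes with $p_i<s_0/4$. They carry mass $o(m)$, since entries below $s_0/2$ do. Let $M$ equal $p_i$ on each remaining $C_i\times C_i$, and $0$ elsewhere. Then
$$\|U-M\|_1=o(m),\qquad\sum_i|C_i|^2=O(m),\qquad\sum_i\sum_{x,y\in C_i}V_{xy}=o(m). \tag{22}$$
The last estimate uses $\|V\|^2=o(m)$.

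*Step 6: the three properties.* The classes are $\mathcal F$-measurable. By (17), (19) and (22), all but $o(m)$ marked edges lie in some $C_i$ and have $\sigma_e=S(p_i)+o(1)$. By (22) and (a), all but $o(m)$ unmarked edges lie in no $C_i$ and have $\sigma_e=o(1)$. This is (P3).

By (19), (22) and the uniform continuity of $B$, we have $\sum_i\sum_{x\in C_i}u_x|b_x-B(p_i)|=o(m)$. Also $d_x\le2u_x$ on the classes, and $\sum_i\sum_{x\in C_i}\big|u_x-p_i|C_i|\big|\le\|U-M\|_1$. Together these give (P2).

For (P1), it suffices by (22) to show that the event
$$\mathcal E=\Big\{\sum_i\max_{X,Y\subseteq C_i}\Big|\sum_{x\in X,y\in Y}(A-W)_{xy}\Big|>\varepsilon m/2\Big\}$$
has probability $o(1)$. Suppose first that, given $\mathcal F$, the edges were independent with probabilities $W$. Bernstein's inequality and a union bound over at most $8^n$ choices of sets and signs would give probability at most $e^{-cm}$, for some $c=c(\varepsilon)>0$.

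The true conditional law has expected relative entropy exactly $\Lambda$ with respect to this product law. By data processing, $\Pr(\mathcal E)\le(\Lambda+\log2)/(cm)=o(1)$. This proves (c). ∎

### A.4 The lower bound

We use two published estimates.

**(E1)** Let $N\to\infty$ and $r/N\to p\in(0,1)$, with $rN$ even. There are $\exp(N^2h(p)/2+o(N^2))$ labeled $r$-regular graphs on $N$ vertices (McKay and Wormald, 1990). In all but a vanishing fraction of them, every two vertices have $(p^2+o(1))N$ common neighbors (Krivelevich et al., 2001, Theorem 2.1).

**(E2)** Let $(a_x)$ be a degree sequence with sum $2m_0$. Suppose that its maximum and the maximum degree of a given forbidden graph are $O(d_+)$, where $d_+^2=o(m_0)$. The number of graphs with degrees $(a_x)$ and no forbidden edge is
$$\frac{(2m_0)!}{m_0!\,2^{m_0}\prod_xa_x!}\,e^{O(d_+^2)}$$
(McKay, 1985, Theorem 4.6).

**Lemma A.3.** *Let $\nu=\sum_j\nu_j\delta_{s_j}$ be finitely supported in $(s_0,1)$ with $0<|\nu|<1$, and let $\eta>0$. For large $n$ there are fixed disjoint vertex blocks, each with a type $j$, and a family $\mathcal K$ of graphs with the given degrees, with the following properties.*

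*1. In each graph, the set $X_j$ of edges inside blocks of type $j$ has size $\nu_jm+o(m)$. Triangles inside blocks contribute $s_j+o(1)$ to $\sigma_e$ for every $e\in X_j$.*

*2. The remaining edges $Y$ have the same degree sequence throughout $\mathcal K$, and $\log|\mathcal K|-\sum_{e\in Y}\ell_e\ge m(\Psi(\nu)-\eta)$.*

*3. For regular degrees, one can arrange that $0\le|X_j|-\nu_jm=O(d^2)$.*

*Proof.* Start from $b_j=b_{\mu(\nu)}(s_j)<1$, and increase each $b_j$ slightly. By (5), we then have $\sum_j\nu_j/b_j<1$. The value in (6) changes by less than $\eta/2$. Put $p_j=s_j/b_j$.

Group the vertices into degree classes $[D,(1+\eta_n)D)$, where $\eta_n\to0$ slowly. Assign a fraction $\nu_j/b_j$ of each class to type $j$. Split these vertices into blocks of even size $N=b_jD/p_j+O(1)$. The vertices lost to rounding have total degree $O(d_+^2/\eta_n)=o(m)$. For regular degrees, instead take the least number of blocks that supplies $\nu_jm$ edges. They fit because $d=o(n)$.

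In each block, place a $\lfloor b_jD\rfloor$-regular graph with the common-neighbor property in (E1). This gives item 1, and the logarithm of the number of choices is $m\sum_j\nu_jg(p_j)+o(m)$.

Let $(a_x)$ be the remaining degrees. Choose $Y$ with these degrees, forbidding all pairs inside blocks. Then $m_0=|Y|=(\alpha+o(1))m$. By (E2) and Stirling's formula, the logarithm of the number of choices for $Y$, minus $\sum_Y\ell_e$, is
$$m_0\log\frac{em_0}m-\sum_xa_x\log\frac{a_x}{d_x}+o(m)=m\Big[\alpha\log(e\alpha)+2\sum_j\nu_j\gamma(b_j)\Big]+o(m).$$
Distinct choices give distinct graphs. Comparing with (6) proves item 2. ∎

### A.5 Theorems 3.1 and 3.2

*Lower bound.* Take $\nu$ and $\mathcal K$ as in Lemma A.3. Let $G$ be uniform on $\mathcal K$, and mark the edges inside blocks. Proposition A.2(a), applied along subsequences, gives $\sum_Y\sigma_e=o(m)$ in probability.

A triangle contributes equally to $\sigma$ on its three edges. So the triangles that meet $Y$ add only $o(m)$ in total to the marked edges, and $\pi_G\to\nu$ in probability. All weak edges lie in $Y$, and every $\ell_e$ is positive, so $w(G)\ge\exp(-\sum_Y\ell_e)$. Therefore
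$$\log Z_n\ge m\,[F(\nu)+\Psi(\nu)-\eta]-o(m).$$
Such $\nu$ are dense in $\mathcal M$, and $F+\Psi$ is continuous. This proves the lower bound.

*Upper bound.* Let $\mathcal A_n$ be sets of graphs whose total weight $\sum w(G)e^{mF(\pi_G)}$ is at least $e^{-O(m)}$ along a subsequence. Split $\mathcal A_n$ into $e^{o(m)}$ parts, on each of which the number of embedded edges is constant and $\pi_G$ varies by $o(1)$. Keep the heaviest part. Along a further subsequence, $\pi_G\to\nu$ uniformly on it, for some $\nu\in\mathcal M$.

Draw $G$ from this part with probability proportional to $w(G)$, and mark all embedded edges. Then $\tilde H=\log\sum w(G)$, with the sum taken over the part. By Proposition A.2(b), the weight of $\mathcal A_n$ is at most
$$\exp\big(m[F(\nu)+\Psi(\nu)]+o(m)\big).$$
Taking $\mathcal A_n$ to be the set of all graphs proves Theorem 3.1.

*Structure.* Now let $\mathcal A_n$ be the set of graphs that violate the conclusion of Theorem 3.2. Suppose its probability is $e^{-o(m)}$ along a subsequence. Then $\nu$ must be a maximizer, and $\tilde H=m\Psi(\nu)+o(m)$. By Proposition A.2(c), some graph in $\mathcal A_n$ satisfies the conclusion. This contradiction proves Theorem 3.2. ∎

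### A.6 Theorem 3.3

Here every $\ell_e$ equals $\ell=\log(n/d)$. Put $\alpha=1-|\nu|$.

*Lower bound.* Move every point of $\nu$ upward by between $\eta$ and $2\eta$, obtaining a finitely supported $\nu'$. For large $n$, the family given by Lemma A.3 for $\nu'$, with item 3, lies in $\mathcal G_n(\nu)$. It has $|Y|=\alpha m-O(d^2)$, and $d^2\ell=o(m)$. Hence
$$\log|\mathcal G_n(\nu)|\ge\alpha m\ell+m(\Psi(\nu')-\eta)-o(m).$$
Let $\eta\to0$ and use the continuity of $\Psi$.

*Upper bound and structure.* Let $\mathcal A_n\subseteq\mathcal G_n(\nu)$ satisfy $|\mathcal A_n|\ge e^{-o(m)}|\mathcal G_n(\nu)|$ along a subsequence. In each graph, mark the $\lceil|\nu|m\rceil$ edges with the most shared partners, breaking ties by labels. These edges are embedded.

As in A.5, pass to a part containing a fraction $e^{-o(m)}$ of $\mathcal A_n$ on which the marked measures converge uniformly to some $\nu''$. This measure has the same mass as $\nu$, and $\nu''([t,1])\ge\nu([t,1])$ for all $t$. Since $\Phi_{\mu(\nu)}$ is strictly decreasing, (3) gives $\Psi(\nu'')\le\Psi(\nu)$, with equality only if $\nu''=\nu$.

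For the uniform law on this part, Proposition A.2(b) gives
$$\log|\mathcal A_n|\le\alpha m\ell+m\Psi(\nu'')+o(m).$$
Taking $\mathcal A_n=\mathcal G_n(\nu)$ proves the enumeration formula.

For every such $\mathcal A_n$, the lower bound forces $\nu''=\nu$ and equality up to $o(m)$. By parts (a) and (c) of Proposition A.2, $\mathcal A_n$ then contains an $(\varepsilon,\mu(\nu))$-planted graph with $\operatorname{dist}(\pi_G,\nu)\le\varepsilon$. So the graphs without these properties form an exponentially small fraction of $\mathcal G_n(\nu)$. ∎
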